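# Minimax Linear Estimation of the Retargeted Mean with a Learned Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel balancing weights transport the mean outcome of a treatment to a target population, and their bias can be ignored when the kernel is fixed in advance. We ask whether this remains true when the kernel is fitted to the outcomes that are then weighted. For convex kernel learning, we show that it does under a condition on one smoothness exponent. The estimator is asymptotically efficient without sample splitting or augmentation, and the inverse propensity weight need only be square integrable. The result extends to regression with a general even convex penalty. The thresholds we obtain for the exponent are sharp, and they differ for Gaussian and skewed noise. The proof shows that the error of a penalized regression is an odd function of the noise up to a bounded remainder.

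## 1 Introduction

To estimate what a treatment would do in a target population, we can reweight the units who received it so that they resemble the target. Minimax linear weights do this optimally for a given model of the outcome regression, often the unit ball of a reproducing kernel Hilbert space (RKHS) (Wong and Chan, 2018; Kallus, 2020). Hirshberg, Maleki and Zubizarreta (2019) show that the resulting estimator has negligible bias and is efficient, with almost no smoothness required of the inverse propensity weight. Kong (2025) obtains efficiency for convex Donsker models when that weight lies in a multiple of the model.

These results take the model as given. An analyst who is unsure of it will want to fit the kernel to the outcomes, and there are standard convex methods for doing so (Lanckriet et al., 2004; Micchelli and Pontil, 2005). But the weights then depend on the noise they multiply, and small imbalance no longer implies small bias. The impossibility results of Armstrong and Kolesár (2018), which Hirshberg et al. cite against estimated models, concern shortening intervals by adaptation. They leave open a more basic question: *can we still ignore bias when the kernel is learned?*

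In this paper, we answer it in terms of an exponent $\alpha$ that measures the roughness of the candidate models. For functions of $d$ covariates with $s$ derivatives, $\alpha=d/(2s)$, and the theory for a fixed kernel requires $\alpha<1$. For a kernel fitted over a bounded convex family, we show that the estimator is efficient if $\alpha<(\sqrt5-1)/2$ when the noise is Gaussian, and if $\alpha<(\sqrt3-1)/2$ when it may be skewed. We find the corresponding thresholds for sparse kernel learning and for kernel learning with a fixed ridge term.

We also show that none of the thresholds can be raised. Beyond them, root-$n$ consistency can fail even in a randomized experiment with a regression function of zero.

Our analysis treats the estimator as the average of a nonlinear penalized regression. The efficiency results we know of for nonlinear plug-in estimators of this kind require the Riesz representer to lie in the model (Qiu et al., 2021, Theorem 1) or to be approximable at some rate (Shen, 1997; van der Laan et al., 2023). We require neither. We combine the familiar Lipschitz dependence of a penalized fit on the noise (e.g., van de Geer and Wainwright, 2017; Bellec and Zhang, 2023) with a reflection inequality that bounds its bias. For skewed noise, we adapt the argument of Zhai (2018) to get a central limit theorem that works at many scales at once.

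## 2 Framework

### 2.1 The Estimand

We observe independent and identically distributed triples $(X_i,W_i,Y_i)_{i\le n}$ of covariates, treatment and outcome. Let $Z_i$ indicate the treatment of interest, $W_i=0$, and let $T_i=T(X_i,W_i)$ indicate membership in the target group. We estimate
$$\psi=E\{Tm(X)\},\qquad m(x)=E(Y\mid X=x,Z=1).$$
The retargeted mean is $\psi/\mathrm{pr}(T=1)$. We call $(X_i,W_i)_{i\le n}$ the design and $\varepsilon_i=Z_i\{Y_i-m(X_i)\}$ the noise.

Write $\langle f,h\rangle=E\{Zf(X)h(X)\}$, with norm $\|\cdot\|_2$ and space $L_2$. The sample versions are $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$. Our only overlap assumption is that $E\{Tf(X)\}=\langle g,f\rangle$ for some $g\in L_2$ and all bounded $f$. This $g$ is the inverse propensity weight $\mathrm{pr}(T=1\mid X)/\mathrm{pr}(Z=1\mid X)$.

### 2.2 The Estimator

Given $\sigma>0$ and a kernel $k$ with RKHS norm $\|\cdot\|_k$, the minimax linear estimator is $\hat\psi_k=n^{-1}\sum_iZ_i\hat\gamma_iY_i$, where $\hat\gamma$ minimizes
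$$\sup_{\|f\|_k\le1}\Big\{\frac1n\sum_i(Z_i\gamma_i-T_i)f(X_i)\Big\}^2+\frac{\sigma^2}{n^2}\sum_i\gamma_i^2 .$$
By Lemma 1 of Hirshberg et al. (2019), $\hat\psi_k=n^{-1}\sum_iT_i\hat m_k(X_i)$, where $\hat m_k$ minimizes $\sum_iZ_i\{Y_i-f(X_i)\}^2+\sigma^2\|f\|_k^2$.

Let $\mathcal K$ be a convex family of kernels and $\Omega$ a convex function on it with infimum zero. With $Y_Z$ and $k_{ZZ}$ the outcomes and Gram matrix of the treated units, we take
$$\hat k\in\operatorname*{argmin}_{k\in\mathcal K}\ Y_Z^\top(k_{ZZ}+\sigma^2I)^{-1}Y_Z+\Omega(k),\tag{1}$$
assuming the minimum is attained, and study $\hat\psi=\hat\psi_{\hat k}$. The first term in (1) is $\sigma^{-2}$ times the minimum of the ridge criterion. Exchanging the two minimizations gives
$$\hat\psi=\frac1n\sum_iT_i\hat m(X_i),\qquad \hat m\in\operatorname*{argmin}_f\ \frac12\sum_iZ_i\{Y_i-f(X_i)\}^2+J(f),\tag{2}$$
where $J(f)=(\sigma^2/2)\inf_{k\in\mathcal K}\{\|f\|_k^2+\Omega(k)\}$. This penalty is even. It is also convex, because $\|f\|_k^2$ is the supremum of the expressions $2\sum_i a_if(x_i)-\sum_{i,j} a_ia_jk(x_i,x_j)$, which are jointly linear in $(f,k)$.

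We state our results for (2) with a general even convex $J$ and any measurable choice of minimizer. Like the parameter $\sigma$, the penalty does not change with $n$, so the regression is undersmoothed.

### 2.3 Kernel Families and Penalties

We measure the size of a function $h$ by the largest second difference of $J$ in that direction,
$$\omega(h)=\sup_{f:J(f)<\infty}\{J(f+h)+J(f-h)-2J(f)\}.$$
Let $\mathcal H$ be an RKHS with kernel $K$ that contains all the candidate models. Write $k\preceq k'$ if $k'-k$ is positive semidefinite. There are three main cases.

*Bounded families.* Suppose $\Omega=0$ and $k_0\preceq k\preceq CK$ for all $k\in\mathcal K$. Then $J(f)\ge c\|f\|_{\mathcal H}^2$, and the parallelogram law gives $\omega(h)\le\sigma^2\|h\|_{k_0}^2$.

*Sparse combinations.* Suppose $\mathcal K$ consists of nonnegative combinations $\sum_js_jk_j$ of kernels $k_j\preceq CK$, and $\Omega$ is the least total weight $\sum_js_j$. Then $J(f)=\sigma^2\inf\{\sum_j\|f_j\|_{k_j}:f=\sum_jf_j\}$ is a norm. We have $J(f)\ge c\|f\|_{\mathcal H}$ and $\omega(h)\le2J(h)$.

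*A fixed ridge term.* Adding $c_0\sigma^{-2}\|f\|^2_{\mathcal H}$ to every candidate's squared norm adds $c_0\|f\|_{\mathcal H}^2/2$ to $J(f)$ and $c_0\|h\|_{\mathcal H}^2$ to $\omega(h)$.

Replacing $J$ by its lower semicontinuous envelope preserves these growth bounds and any solution of (2), and does not increase $\omega$.

## 3 Main Results

### 3.1 Setting

**Assumption 1.** The space $\mathcal H$ is separable, its kernel is bounded and measurable, and for some $\alpha\in(0,1)$,
$$\|f\|_\infty\le A_\alpha\|f\|_2^{1-\alpha}\|f\|_{\mathcal H}^{\alpha}\quad\text{for all }f\in\mathcal H.$$

**Assumption 2.** The penalty $J:\mathcal H\to[0,\infty]$ is even, convex and lower semicontinuous, with $J(0)=0$. The set $\mathcal M=\{h\in\mathcal H:\omega(h)<\infty\}$ contains $m$ and is dense in $L_2$.

Assumption 1 is implied by the embedding of $[\mathcal H]^\alpha$ in $L_\infty$ used by Hirshberg et al. Throughout, $J$ has one of the three types below, for positive constants $c_0,c,C$. Each type comes with an exponent $\rho$.

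| Type | Condition | $\rho$ | $\rho<1$ when | $\rho<1/2$ when |
|---|---|---|---|---|
| strongly convex | $J-c_0\lVert\cdot\rVert_{\mathcal H}^2/2$ is convex | $\alpha$ | $\alpha<1$ | $\alpha<1/2$ |
| quadratic | $J\ge c\lVert\cdot\rVert_{\mathcal H}^2-C$ | $\alpha(1+\alpha)$ | $\alpha<(\sqrt5-1)/2$ | $\alpha<(\sqrt3-1)/2$ |
| linear | $J\ge c\lVert\cdot\rVert_{\mathcal H}-C$ | $\alpha(1+\alpha)/(1-\alpha)$ | $\alpha<\sqrt2-1$ | $\alpha<(\sqrt{17}-3)/4$ |

We use two conditions on the law of $\varepsilon$ given $X=x$ and $Z=1$.

* *Symmetric noise.* The law is symmetric about zero and satisfies the Poincaré inequality $\mathrm{var}\,F(\varepsilon)\le C_PE\{F'(\varepsilon)^2\}$ for Lipschitz $F$, with $C_P$ independent of $x$. This includes Gaussian noise with a bounded variance function.
* *General noise.* The variance is bounded away from zero and each absolute moment is bounded, uniformly in $x$. This includes binary outcomes with success probabilities bounded away from zero and one.

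### 3.2 Asymptotic Results

**Theorem 1.** *Let Assumptions 1 and 2 hold. Suppose that either (a) the symmetric noise condition holds and $\rho<1$, or (b) the general noise condition holds and $\rho<1/2$. Then*
$$\hat\psi-\psi=\frac1n\sum_i\{T_im(X_i)-\psi+g(X_i)\varepsilon_i\}+o_p(n^{-1/2}).$$

The summand is the efficient influence function, the same one that arises with a fixed kernel. Given a consistent estimate of its variance, the usual normal interval is therefore asymptotically valid. The corresponding result for the retargeted mean follows on dividing by $n^{-1}\sum_iT_i$. Since $\hat m$ does not depend on the target, a single fit is efficient for every target with $g\in L_2$.

### 3.3 Finite Sample Results

The following bounds drive Theorem 1. They hold for every design and do not involve $\alpha$.

**Theorem 2.** *Let Assumption 2 and the symmetric noise condition hold, and let $\delta=\hat m-m$. Conditionally on the design,*
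$$\sum_iZ_i\{E\,\delta(X_i)\}^2\le\frac{\omega(m)}2,\qquad \mathrm{var}\Big\{\sum_iZ_ia_i\delta(X_i)\Big\}\le C_P\sum_iZ_ia_i^2$$
*for all weights $a_i$ that depend only on the design.*

Thus the root mean squared bias of the whole regression is $O(n^{-1/2})$. The constant $1/2$ is attained by one noiseless observation with $J(f)=|f|$ and $m=1$.

### 3.4 Sharpness

**Theorem 3.** *Fix $\alpha\in(0,1)$ and a type of penalty. Suppose that either (a) $\rho>1$ and the noise is standard normal, or (b) $\rho>1/2$ and the noise is centered standard exponential. Then there are a distribution, a space and a penalty of that type, satisfying Assumptions 1 and 2, such that for some $\zeta>0$,*
$$\mathrm{pr}(|\hat\psi-\psi|>n^{-1/2+\zeta})\to1$$
*along a sequence of sample sizes. In these examples $m=0$, treatment is assigned by a fair coin, and $g\le2$. For the quadratic type, the penalty comes from (1) with $\Omega=0$ and $K\preceq k\preceq3K$ for all $k\in\mathcal K$.*

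The two failures have different causes. In (a), the fit extrapolates with a common sign to covariate values that have no treated units. In (b), it responds to the skewness of the noise.

This is sharpness over the class of problems with a given exponent. Particular kernel families may do better, and we leave the boundary cases $\rho=1$ and $\rho=1/2$ open.

### 3.5 Selection

It matters that the kernel is chosen by fit. An analyst who searches over equivalent kernels, as in the extreme bounds analysis of Leamer (1982), is not protected by any amount of smoothness in the model.

**Proposition 4.** *For each $\alpha\in(0,1)$, there are a randomized experiment satisfying Assumption 1, with $m=0$ and standard normal noise, and an outcome-dependent kernel $K\preceq\tilde k\preceq3K$, such that $n^{1/2}(\hat\psi_{\tilde k}-\psi)=n^{\alpha/2+o_p(1)}$ along a sequence of sample sizes.*

In particular, Theorem 1 cannot be proved by making the expansion for a fixed kernel uniform over $\mathcal K$.

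## 4 Examples

Let the covariates lie in $[0,1]^d$, with a treated density bounded away from zero. By the Gagliardo–Nirenberg inequality, the Sobolev space $H^s$ with $s>d/2$ satisfies Assumption 1 with $\alpha=d/(2s)$.

First let $\mathcal K$ be the mixtures of Matérn kernels with Sobolev orders in $[s,s']$ and length scales in a compact subset of $(0,\infty)$. If $m\in H^{s'}$, the estimator is efficient for $s>0.81d$ with symmetric noise and for $s>1.37d$ with general noise. With sparse combinations of the same kernels, $m$ need only belong to one of the candidate spaces. The sufficient conditions become $s>1.21d$ and $s>1.79d$. Adding a fixed $H^s$ ridge term reduces them to $s>d/2$ and $s>d$.

Next take sparse combinations of the kernels $\varphi_w(x)\varphi_w(x')$, where $\varphi_w(x)=\tanh(w_0+w_1^\top x)$ and $w$ ranges over a ball about zero. Then $\hat m$ is a convex neural network with an $\ell_1$ penalty on its output weights (Bach, 2017). The features are bounded in every $H^s$, so $\alpha$ can be taken arbitrarily small. Differentiating in $w_1$ shows that their closed span contains the polynomials. Theorem 1 therefore applies in every dimension, under either noise condition, whenever $J(m)<\infty$.

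## Appendix A. A Sketch of the Proof of Theorem 1

Let $\delta=\hat m-m$ and $D(f)=n^{-1}\sum_i\{T_i-Z_ig(X_i)\}f(X_i)$. For any $h\in\mathcal M$, the remainder in Theorem 1 is exactly
$$D(\delta)+\langle g-h,\delta\rangle_n-\langle g-h,\varepsilon\rangle_n-\langle h,\varepsilon-\delta\rangle_n.\tag{3}$$
The last term is small by the first-order condition for $\hat m$, and the third is an average of independent centered variables. The difficulty is the second. Bounding it by Cauchy–Schwarz would force us to approximate $g$ at a rate. We show instead that it is of order $n^{-1/2}\|g-h\|_2$, so that density of $\mathcal M$ is enough.

With symmetric noise, this is Theorem 2. The same bound handles $D(\delta)$ once we express it through the values of $\delta$ on the treated units, which is possible when $\rho<1$. With general noise, we first replace the noise process by a Gaussian one, which is possible when $\rho<1/2$.

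## Appendix B. A Proof of Theorem 2

From now on, $c_0$ is the strong convexity constant for the first type of penalty and zero for the other two. Let $Q$ be a continuous, symmetric, positive semidefinite bilinear form on $\mathcal H$, and put $|f|^2=Q(f,f)+c_0\|f\|^2_{\mathcal H}$. For a continuous linear functional $\Lambda$, let $\delta_\Lambda$ be any minimizer of
$$Q(f,f)/2-\Lambda(f)+J(m+f).\tag{4}$$

**Lemma 5.** *Whenever the minimizers exist,*
$$|\delta_\Lambda-\delta_{\Lambda'}|\le\sup_{|f|\le1}(\Lambda-\Lambda')(f),$$
*and the sum $s=\delta_\Lambda+\delta_{-\Lambda}$ satisfies $2Q(s,s)+c_0\|s\|_{\mathcal H}^2\le4\omega(m)$.*

The proof compares the fits at $m$ and $-m$ under the same noise. A comparison of two means under common noise is also used to bound bias in *Risk and bias of least squares in convex and Lipschitz regression* (arXiv:2612.35456).

*Proof.* The objective (4) minus $|f|^2/2$ is convex, so its value at $f$ exceeds its minimum by at least $|f-\delta_\Lambda|^2/2$. Adding this inequality for $\Lambda$ and $\Lambda'$ gives $|\delta_\Lambda-\delta_{\Lambda'}|^2\le(\Lambda-\Lambda')(\delta_\Lambda-\delta_{\Lambda'})$. This proves the first claim.

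For the second, write $R(f)=Q(f,f)/2-\Lambda(f)$, $u=\delta_\Lambda$, $v=-\delta_{-\Lambda}$ and $w=(u+v)/2$, so that $s=u-v$. Since $J$ is even, $v$ minimizes $R(f)+J(f-m)$. Comparing both $u$ and $v$ with $w$,
$$\begin{aligned}
2R(w)+2J(w)+\omega(m)&\ge2R(w)+J(w+m)+J(w-m)\\
&\ge R(u)+R(v)+J(u+m)+J(v-m)+|s|^2/4\\
&\ge2R(w)+Q(s,s)/4+2J(w)+|s|^2/4 .
\end{aligned}$$
The last step uses that $w$ is also the midpoint of $u+m$ and $v-m$. This shows too that $J(w)$ is finite, so we may cancel it. ∎

Now take $Q=n\langle\cdot,\cdot\rangle_n$ and $\Lambda(f)=\sum_i\varepsilon_if(X_i)$. Minimizers exist because $J$ is coercive and weakly lower semicontinuous, and $\delta=\hat m-m$ is one of them. By Lemma 5, the map $\varepsilon\mapsto\delta$ is 1-Lipschitz from Euclidean space to the seminorm $|\cdot|$. The Poincaré inequality tensorizes, which gives the variance bound in Theorem 2. By symmetry of the noise, $E\delta(X_i)=Es(X_i)/2$ for treated units. The bias bound then follows from $Q(s,s)\le2\omega(m)$ and Jensen's inequality. ∎

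Since $|s|^2\le4\omega(m)$, the same argument shows that any linear functional $\Phi$ determined by the design, with $\Phi(f)\le|f|$ for all $f$, satisfies
$$E\{\Phi(\delta)^2\mid\text{design}\}\le C_P+\omega(m).\tag{5}$$

## Appendix C. Proof of Asymptotic Results

### C.1 Notation

Write $U_n\prec a_n$ if $U_n=O_p(n^\zeta a_n)$ for every $\zeta>0$. Let $(q,b)=(2,\alpha/2)$ for the first two types of penalty and $(q,b)=(1,\alpha/(1-\alpha))$ for the linear type. In all cases $qb\le\rho$. For the quadratic and linear types, $\rho=\alpha(1+2b)=(1+\alpha)qb$.

For $\lambda>0$, let $\|f\|_\lambda^2=\|f\|_2^2+\lambda\|f\|_{\mathcal H}^2$, with dual norm $\|\cdot\|_*$. By Assumption 1, point evaluations have squared dual norm at most $A_\alpha^2\lambda^{-\alpha}$. Hence, for any square integrable function $\xi$ of one observation,
$$E\sup_{\|f\|_\lambda\le1}\Big[n^{-1/2}\sum_i\{\xi_if(X_i)-E\xi f(X)\}\Big]^2\le A_\alpha^2\lambda^{-\alpha}E\xi^2.\tag{6}$$

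We also use Theorem 3.1 of Rudelson and Vershynin (2007). For $n$ independent copies of a random vector of norm at most $\beta$, whose second moment operator has norm at most one, it bounds the expected operator norm error of the sample second moment by $C\beta(\log n/n)^{1/2}$, provided this is below one. The bound is free of dimension, so it holds in a separable Hilbert space. If $\lambda^{-\alpha}\log n=o(n)$, it gives
$$\sup_{\|f\|_\lambda,\|h\|_\lambda\le1}|\langle f,h\rangle_n-\langle f,h\rangle|=O_p\{(\lambda^{-\alpha}\log n/n)^{1/2}\}.\tag{7}$$
In particular, with probability tending to one,
$$\|f\|_\lambda^2\le2(\|f\|_n^2+\lambda\|f\|_{\mathcal H}^2)\quad\text{for all }f\in\mathcal H.\tag{8}$$

### C.2 The size of the fit

**Lemma 6.** *If $qb<1$ and $E\varepsilon^2<\infty$, then $\|\delta\|_{\mathcal H}\prec n^b$ and $n\|\delta\|_n^2+J(\hat m)\prec n^{qb}$.*

*Proof.* Comparing $\hat m$ with $m$ gives $n\|\delta\|_n^2/2+J(\hat m)\le n\langle\varepsilon,\delta\rangle_n+J(m)$, and $J(m)\le\omega(m)/2$. Take $b<b'<1/q$, $N=n^{qb'}$ and $\lambda=N^{-1/\alpha}$. By (6) and (8),
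$$n\langle\varepsilon,\delta\rangle_n\le O_p\{(nN)^{1/2}\}(\|\delta\|_n+\lambda^{1/2}\|\delta\|_{\mathcal H}).$$
For both values of $q$, we have $nN\lambda=o(n^{2(q-1)b})$. Therefore
$$n\|\delta\|_n^2/4+J(\hat m)\le O_p(N)+o_p(n^{(q-1)b})\|\delta\|_{\mathcal H}.$$
Since $J(\hat m)\ge c\|\delta\|_{\mathcal H}^q-C$, both $\|\delta\|_{\mathcal H}^q$ and the left side are $O_p(N)$. As $b'$ is arbitrarily close to $b$, the lemma follows. ∎

For the rest of Appendix C we fix $\lambda$. In the strongly convex case, take $\lambda=c_0/n$. Otherwise take $\lambda=n^{-\tau}$, with $\tau$ slightly larger than $1+2b$. Put $M=\lambda^{-\alpha}$ and $\lambda'=\lambda-c_0/n$, so that $\lambda'$ is either zero or $\lambda$. We can arrange, for some $\zeta>0$, that $M=O(n^{1-\zeta})$ in case (a) and $M=O(n^{1/2-\zeta})$ in case (b). By Lemma 6 and (8),
$$(\lambda')^{1/2}\|\delta\|_{\mathcal H}=o_p(n^{-1/2}),\qquad\|\delta\|_\lambda\prec(M/n)^{1/2}.\tag{9}$$

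In the next two subsections we prove that, for each fixed $a\in L_2$,
$$n^{1/2}D(\delta)=o_p(1),\qquad n^{1/2}|\langle a,\delta\rangle_n|\le U_n+o_p(1)\ \text{ with }\ EU_n\le C\|a\|_2.\tag{10}$$
Here $U_n\ge0$, and $C$ does not depend on $a$.

### C.3 Symmetric noise

The second part of (10) follows from Theorem 2, as $E\|a\|_n\le\|a\|_2$.

For the first, represent $D$ as $D(f)=\langle w,f\rangle_n+\lambda\langle w,f\rangle_{\mathcal H}$, where $w\in\mathcal H$ depends only on the design. Since $D$ has mean zero, (6) and (8) give
$$r_n^2:=\|w\|_n^2+\lambda\|w\|_{\mathcal H}^2=O_p(M/n)=o_p(1).$$
Write $D=D_1+\lambda'\langle w,\cdot\rangle_{\mathcal H}$. By Cauchy–Schwarz, $n^{1/2}D_1(f)\le r_n|f|$, where $|f|^2=n\|f\|_n^2+c_0\|f\|_{\mathcal H}^2$. So (5) gives $n^{1/2}D_1(\delta)=o_p(1)$. The remaining term is at most $r_n(\lambda')^{1/2}\|\delta\|_{\mathcal H}$ in absolute value, which is $o_p(n^{-1/2})$ by (9).

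### C.4 General noise

By (6) and (9), both $D(\delta)$ and $\langle a,\delta\rangle_n-\langle a,\delta\rangle$ are $\prec M/n$, hence $o_p(n^{-1/2})$. It remains to bound $\langle a,\delta\rangle$. We use the following lemma, which is proved in Appendix E.

**Lemma 7.** *Let $\xi_1,\dots,\xi_n$ be independent copies of a finite-dimensional vector $\xi$ with mean zero and identity covariance. Split its coordinates into consecutive blocks $\xi^{(0)},\xi^{(1)},\dots$. Suppose that $\sum_{j\le\ell}\|\xi^{(j)}\|^2\le B_\ell$ almost surely, for integers $2\le B_0\le B_1\le\cdots$. If $F$ is $\kappa_\ell$-Lipschitz in block $\ell$ for each $\ell$, and $G$ is standard normal, then*
$$\Big|EF\Big(n^{-1/2}\sum_i\xi_i\Big)-EF(G)\Big|\le C\,\frac{\log(en)}{n^{1/2}}\sum_\ell\kappa_\ell B_\ell$$
*for a universal constant $C$.*

*Removing the design.* Let $\delta^*(\Lambda)$ minimize (4) with the deterministic form $Q(f,h)=n\langle f,h\rangle+n\lambda'\langle f,h\rangle_{\mathcal H}$ and the linear term $n^{1/2}\Lambda$. For this form $|f|^2=n\|f\|_\lambda^2$, so the minimizer exists and is unique. Lemma 5 gives
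$$n^{1/2}\|\delta^*(\Lambda)-\delta^*(\Lambda')\|_\lambda\le\|\Lambda-\Lambda'\|_*,\qquad n\|\delta^*(\Lambda)+\delta^*(-\Lambda)\|_\lambda^2\le4\omega(m).\tag{11}$$
Define
$$\Lambda_n(f)=n^{-1/2}\sum_i\varepsilon_if(X_i),\qquad\Delta(f)=n^{1/2}\{\langle\delta,f\rangle-\langle\delta,f\rangle_n+\lambda'\langle\delta,f\rangle_{\mathcal H}\}.$$
The first-order condition for $\delta$ is $n^{1/2}\Lambda_n-n\langle\delta,\cdot\rangle_n\in\partial J(m+\delta)$. This is also the condition for $\delta=\delta^*(\Lambda_n+\Delta)$. By (7) and (9), $\|\Delta\|_*=o_p(1)$.

*Truncation.* Let $\bar\varepsilon$ be $\varepsilon1(|\varepsilon|\le n^{\zeta/4})$, recentered given $(X,Z)$, and define $\bar\Lambda_n$ accordingly. The moment conditions give $E\{(\varepsilon-\bar\varepsilon)^2\mid X,Z\}\le C/n$. By (6), $\|\Lambda_n-\bar\Lambda_n\|_*=o_p(1)$. For large $n$, the inner product $\langle f,h\rangle_v=E\{\bar\varepsilon^2f(X)h(X)\}$ induces a norm equivalent to $\|\cdot\|_2$, uniformly in $n$.

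*Blocks.* The inclusion of $\mathcal H$ in $L_2$ is injective and Hilbert–Schmidt. So $\mathcal H$ has an orthogonal basis $\phi_j$, orthonormal in $L_2$, with $\|\phi_j\|_{\mathcal H}^2=1/\mu_j$ and $\sum_j\mu_j<\infty$. For $\ell\ge0$, let $\mathcal E_\ell$ be the span of the $\phi_j$ with $\mu_j>4^{-\ell}\lambda$.

For a level $L$ chosen below, take a basis $e_j$ of $\mathcal E_L$ that is orthonormal for $\langle\cdot,\cdot\rangle_v$. Arrange it in blocks so that blocks $0,\dots,\ell$ span $\mathcal E_\ell$. The vector $\xi=(\bar\varepsilon e_j(X))_j$ has mean zero and identity covariance. On $\mathcal E_\ell$, Assumption 1 gives $\|f\|_\infty^2\le A_\alpha^2M4^{\alpha\ell}\|f\|_2^2$. Thus Lemma 7 applies with $B_\ell\le Cn^{\zeta/2}M4^{\alpha\ell}$.

Put $\Lambda^s(f)=\sum_js_j\langle f,e_j\rangle_v$. A function with $\|f\|_\lambda\le1$ lies within $2^{1-\ell}$ of $\mathcal E_{\ell-1}$ in $L_2$. Its coefficients in block $\ell$ therefore have norm at most $C2^{-\ell}$. Consequently,
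$$\|\Lambda^s\|_*\le C\sum_\ell2^{-\ell}\|s^{(\ell)}\|\le C'\|s\|.\tag{12}$$
For $S=n^{-1/2}\sum_i\xi_i$, the functional $\Lambda^S$ is $\bar\Lambda_n$ composed with the $v$-orthogonal projection on $\mathcal E_L$. Expanding in the basis $\phi_j/\|\phi_j\|_\lambda$ gives
$$E\|\bar\Lambda_n-\Lambda^S\|_*^2\le C\sum_{j:\,\mu_j\le4^{-L}\lambda}\mu_j/\lambda.$$
Choose $L=L_n$ so that this tends to zero.

*Gaussian comparison.* Let $F(s)=n^{1/2}\langle a,\delta^*(\Lambda^s)\rangle$. By (11) and the preceding steps, $n^{1/2}\langle a,\delta\rangle=F(S)+o_p(1)$.

By (11) and (12), $F$ is $C\|a\|_2$-Lipschitz and $|F(s)+F(-s)|\le C\|a\|_2$. The Gaussian Poincaré inequality and symmetry give $E|F(G)|\le C\|a\|_2$. Moreover, $|F|$ is $C2^{-\ell}\|a\|_2$-Lipschitz in block $\ell$, so Lemma 7 gives
$$E|F(S)|\le C\|a\|_2\Big\{1+n^{-1/2+\zeta/2}M\log(en)\sum_\ell2^{(2\alpha-1)\ell}\Big\}.$$
The series converges because $\alpha\le\rho<1/2$, and its coefficient tends to zero. This proves (10) with $U_n=|F(S)|$.

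### C.5 Conclusion

Fix $h\in\mathcal M$. Summing second differences shows that $\omega(jh)\le j^2\omega(h)$ for positive integers $j$. The first-order condition for $\hat m$ and nonnegativity of $J$ then give
$$jn|\langle h,\varepsilon-\delta\rangle_n|\le\max_\pm J(\hat m\pm jh)-J(\hat m)\le J(\hat m)+j^2\omega(h).$$
By Lemma 6, $J(\hat m)=o_p(n)$. Taking $j=\lceil tn^{1/2}\rceil$ for arbitrarily small $t>0$ shows that the last term in (3) is $o_p(n^{-1/2})$.

The third term in (3) has mean square at most $C\|g-h\|_2^2/n$. Apply (10) with $a=g-h$ to the first two. By Markov's inequality, the probability that (3) exceeds $tn^{-1/2}$ in absolute value has limit superior at most $C\|g-h\|_2/t$. The remainder does not depend on $h$, and $\mathcal M$ is dense in $L_2$. This proves Theorem 1. ∎

## Appendix D. Proofs of Theorem 3 and Proposition 4

### D.1 The construction

We use a countable covariate space. Let $Z$ be a fair coin independent of $X$, let $m=0$, and write $\nu_x=\mathrm{pr}(X=x,Z=1)$. The kernel is diagonal, with entries $K_x=\nu_x^{1/\alpha-1}$. In the coordinates $f(x)=K_x^{1/2}\theta_x$, the norm of $\mathcal H$ is the Euclidean norm of $\theta$. Since $\|f\|_2\ge\nu_x^{1/(2\alpha)}|\theta_x|$, Assumption 1 holds with $A_\alpha=1$.

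As $\|f\|_2\le\|f\|_{\mathcal H}$, the assumption also holds for every larger exponent. We may therefore decrease $\alpha$ and assume $1<\rho<1+\alpha/4$ in case (a), and $1/2<\rho<1$ in case (b). In both cases $qb<1$.

We choose an exponent $\beta$ as follows.

* In case (a), which cannot occur for the strongly convex type, put $\beta=1$.
* In case (b) for the strongly convex type, put $\beta=\alpha$ and take $c_0=1$.
* In case (b) for the other types, take $\max(\alpha,1/2)<\beta<\rho$.

Take sample sizes with $n_1$ large and $n_{\ell+1}\ge\exp(n_\ell^2)$. For each $n=n_\ell$, create a group of atoms consisting of two sets $A$ and $B$ and one further atom $o$. Set $\nu_x=\nu_A$ on $A\cup\{o\}$ and $\nu_x=\nu_B$ on $B$, where
$$\nu_A=n^{-qb}(\log n)^{2\alpha/(1-\alpha)},\quad\nu_B=n^{-\beta},\quad|A|=\Big\lceil\frac1{\nu_A\log n}\Big\rceil,\quad|B|=\Big\lceil\frac1{\nu_B\log n}\Big\rceil.$$
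The group has mass $O(1/\log n_\ell)$. Put the leftover mass on one extra atom, with coordinate $\theta_0$. The target is the union of the sets $B$.

In group $\ell$, let $U$ be the product of the unit ball of $\mathbb R^A$ and a set $V$. We choose $V$ below as a compact, symmetric, convex subset of the unit ball of $\mathbb R^{B\cup\{o\}}$. Define
$$J(\theta)=\frac{c_0}2\|\theta\|^2+\frac{\theta_0^2}2+\sum_\ell\min_{t\ge0,\,u\in U}\Big\{\frac12\|\theta^{(\ell)}-tu\|^2+\frac{t^q}q\Big\}.$$
This is even, convex and continuous, and $\omega(h)\le(1+c_0)\|h\|_{\mathcal H}^2$. So Assumption 2 holds. The penalty has the required type, since $\|\theta\|\le(2J)^{1/2}+2^{1/2}(qJ)^{1/q}$.

For the quadratic type, $J$ arises from (1) with $\sigma=1$ and $\Omega=0$. In the coordinates $\theta$, the candidate kernels are the identity plus, in each group, a convex combination of the matrices $uu^\top$ with $u\in U$. These lie between $K$ and $3K$.

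### D.2 Characterizing the fit

Fix $n=n_\ell$. The statements below hold with probability tending to one. Let $N_x$, $n_x$ and $S_x$ be the number of units, the number of treated units and the sum of the noise at $x$. Put $d_x=n_xK_x$ and $y_x=K_x^{1/2}S_x$. Up to a constant, the loss in (2) is $\sum_x(d_x\theta_x^2/2-y_x\theta_x)$, so the problem separates over groups.

Later groups contain no observations. Earlier groups contain $O(\log n)$ atoms, on which $0<N_x\le3n_x$. Comparing the fit there with zero gives $\sum n_x\hat m(x)^2\le4\sum S_x^2/n_x=O_p(\log n)$. By Cauchy–Schwarz, these groups contribute $O_p\{(\log n/n)^{1/2}\}$ to $\hat\psi$.

In group $\ell$, let $(\theta,t,u)$ be optimal and put $z=\theta-tu$. Optimality in $\theta$ gives
$$\theta_x=\frac{y_x+tu_x}{1+d_x+c_0},\qquad z_x=\frac{y_x-(d_x+c_0)tu_x}{1+d_x+c_0}.\tag{13}$$
Optimality in $tu$ gives $\max_{u'\in U}z^\top u'\le t^{q-1}$, where $t^0=1$. It also shows that $u$ attains this maximum if $t>0$.

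Write $d_A=n\nu_A^{1/\alpha}=n^{(q-2)b}(\log n)^{2/(1-\alpha)}$ and $d_B=n\nu_B^{1/\alpha}\le1$. By Chernoff's bound, $d_x\sim d_A$ uniformly on $A$. By Chebyshev's inequality, $\|y_A\|^2\sim|A|d_A\sim n^{2(q-1)b}\log n$. Since $\|z_A\|\le t^{q-1}$, (13) implies
$$n^{(q-1)b}(\log n)^{1/2}\le C\{(1+d_A)t^{q-1}+(d_A+c_0)t\}.$$
For either value of $q$, this gives $t\ge n^{b-o(1)}$. Lemma 6 gives $t^q\le qJ(\hat m)\prec n^{qb}$. Hence $t=n^{b+o_p(1)}$.

The part of $\theta_B$ that is linear in $y$ contributes a centered term to $\hat\psi$. Its conditional variance is at most $n^{-2}K_B\sum_BN_x^2=O_p(d_B/n)$, where $K_B$ is the common value of $K_x$ on $B$. Since $\psi=0$,
$$\hat\psi-\psi=\frac{tK_B^{1/2}}n\sum_{x\in B}\frac{N_xu_x}{1+d_x+c_0}+O_p\{(\log n/n)^{1/2}\}.\tag{14}$$

### D.3 Gaussian noise

Here $c_0=0$. Take
$$V=\Big\{\tfrac12|B|^{-1/2}\Big(s,\ e^{-n}\sum_xs_x\Big):s\in[-1,1]^B\Big\},$$
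where the last coordinate is that of $o$. The optimal $s$ satisfies $s_x=\mathrm{sign}(z_x+e^{-n}z_o)$ whenever the argument is nonzero. By (13), $z_o$ is nonzero and polynomially bounded, because $u_o$ is exponentially small.

The leading term in (14) is $n^{-1}H\sum_BN_xs_x/(1+d_x)$, where
$$H=\tfrac12t(K_B/|B|)^{1/2}=n^{-1/2+(\rho-1)/(2\alpha)+o_p(1)}\le n^{-1/4}.$$

Consider first the atoms with $n_x\ge1$. We have $(1+d_x)z_x=K_B^{1/2}(S_x-n_xHs_x)$ and $\max_Bn_x\le\log n$. So $s_x=\mathrm{sign}(S_x)$ whenever $|S_x|>n^{-1/8}$. The remaining such atoms hold $O_p(n^{7/8})$ units. Also, $\sum_BN_x\,\mathrm{sign}(S_x)/(1+d_x)=O_p(n^{1/2})$, as the signs are independent and symmetric given the design. Atoms with treated units therefore contribute $O_p(n^{7/8})$ to the sum.

If $n_x=0$, then $z_x=0$, so $s_x=\mathrm{sign}(z_o)$ for all these atoms. Their number is asymptotic to $|B|/e$, since it has that mean and changes by at most one when an observation changes. Given the treated sample, the number of untreated units they hold is binomial and asymptotic to $|B|/e\sim n/(e\log n)$.

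Thus $|\hat\psi-\psi|\sim H/(e\log n)$. Since $\rho>1$, this proves case (a).

### D.4 Skewed noise

Let $S$ be a sum of $j$ independent centered standard exponentials. Its characteristic function and the identity $x|x|=(4/\pi)\int_0^\infty(rx-\sin rx)r^{-3}dr$ give
$$E(S|S|)=\frac4\pi\int_0^\infty(1+r^2)^{-j/2}\sin\{j(r-\arctan r)\}\frac{dr}{r^3}\sim\frac43\Big(\frac j{2\pi}\Big)^{1/2}.\tag{15}$$
The limit follows by substituting $r=s/j^{1/2}$ and using dominated convergence, as $0\le r-\arctan r\le r^3/3$.

Let $\eta=n^{\zeta-b}d_B^{-1/2}$, where $0<\zeta<\beta-1/2$. Since $\beta<\alpha(1+2b)$, we have $\eta\le1$ for small enough $\zeta$. Let $V_+$ be the set of nonnegative vectors supported on $B$ with norm at most $\eta$. Take $V$ to be the convex hull of $V_+\cup-V_+$.

Write $z_\pm$ for the positive and negative parts of $z_B$. If $\|z_+\|>\|z_-\|$, the unique maximizer over $V$ is $u_B=\eta z_+/\|z_+\|$. We show that this is the case.

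Put $\bar n=n^{1-\beta}$, so that $n_x\sim\bar n$ uniformly on $B$. Let $z_x^0=y_x/(1+d_x+c_0)$ for $x\in B$; the denominators lie in $[1,4]$. Given the design, (15) shows that
$$\|z_+^0\|^2-\|z_-^0\|^2=\sum_Bz_x^0|z_x^0|$$
has a positive mean of order $|B|d_B\bar n^{-1/2}$. Its standard deviation is $O(|B|^{1/2}d_B)$. The mean dominates because $|B|/\bar n\sim n^{2\beta-1}/\log n$. By Chebyshev's inequality, $\|z^0\|\asymp(|B|d_B)^{1/2}$ and $\sum_B(z^0_x)_+\asymp|B|d_B^{1/2}$. Hence
$$\|z_+^0\|-\|z_-^0\|\ge d_B^{1/2}n^{\beta-1/2-o(1)}.$$

We have $c_0\le d_B$ in every case, so (13) gives $\|z_B-z^0\|\le Cd_Bt\eta=d_B^{1/2}n^{\zeta+o_p(1)}$. This is negligible relative to the gap above, and so also to $\|z^0\|$. It follows that $u_B=\eta z_+/\|z_+\|$ is nonnegative and that $\sum_Bu_x\ge c\eta|B|^{1/2}$. The leading term in (14) is then at least
$$cn^{-1}t\eta\,d_B^{1/2}(\bar n|B|)^{1/2}=n^{-1/2+\zeta+o_p(1)}.$$
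This proves case (b), with $\zeta/2$ in place of $\zeta$. ∎

### D.5 Proof of Proposition 4

Use the same space with $q=2$, $b=\alpha/2$, $\beta=\alpha$ and $c_0=0$, and put $z^0_x=y_x/(1+d_x)$. In the coordinates $\theta$, let $\tilde k=I+uu^\top$. Here $u_A=z_A^0/\|z_A^0\|$, $u_x=|B|^{-1/2}$ on $B$, and $u$ is zero elsewhere.

The ridge fit satisfies (13) with $t=z^\top u$, and (14) holds as before. Solving for $t$,
$$t=\frac{\|z_A^0\|+u_B^\top z_B^0}{1+\sum_xu_x^2d_x/(1+d_x)}.$$
The denominator lies in $[1,3]$, while $\|z_A^0\|=n^{\alpha/2+o_p(1)}$ and $u_B^\top z_B^0=O_p(1)$. Since $d_B=1$, the leading term in (14) is of order $t(n\log n)^{-1/2}$. ∎

## Appendix E. Proof of Lemma 7

After rescaling $F$, it suffices to compare $\sum_i\xi_i$ with a sum $\sum_iG_i$ of independent standard normal vectors and obtain the bound $C\log(en)\sum_\ell\kappa_\ell B_\ell$. Let $p_\ell$ be the number of coordinates in blocks $0,\dots,\ell$. Taking expectations in the hypothesis shows that $p_\ell\le B_\ell$.

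Call block $\ell$ active at step $i$ if $B_\ell\le i$. Obtain $\xi_i'$ and $G_i'$ from $\xi_i$ and $G_i$ by setting the inactive blocks to zero. Let $\Gamma_0$ be an independent centered normal vector with independent coordinates, of variance $B_\ell$ in block $\ell$.

Replacing $\sum_i\xi_i$ by $\Gamma_0+\sum_i\xi_i'$ changes block $\ell$ by a vector of mean square at most $2B_\ell^2$. The same holds for the normal sum. These two replacements cost at most $C\sum_\ell\kappa_\ell B_\ell$.

Now replace $\xi_i'$ by $G_i'$ for $i=1,\dots,n$ in turn. At step $i$, the active coordinates of $\Gamma_0+\sum_{j<i}G_j'$ form a vector $\Gamma\sim N(0,iI)$, independent of the inactive coordinates. Average over those and over the later summands. The cost of the step becomes
$$Ef(\Gamma+\xi)-Ef(\Gamma+G),$$
where all vectors are restricted to the active blocks and $f$ has the same Lipschitz constants as $F$.

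Let $f_\ell$ be the conditional expectation of $f(\Gamma)$ given blocks $0,\dots,\ell$, with $f_{-1}=Ef(\Gamma)$. Let $R_\ell$ and $R_\ell'$ be the densities of those blocks of $\Gamma+\xi$ and $\Gamma+G$, relative to their law under $\Gamma$. The cost equals
$$\sum_{\ell\text{ active}}E\{(R_\ell-R_\ell')(f_\ell-f_{\ell-1})\}.$$
By the Gaussian Poincaré inequality, $E(f_\ell-f_{\ell-1})^2\le i\kappa_\ell^2$.

To bound the other factor, restrict $\xi$ and $G$ to blocks $0,\dots,\ell$. The likelihood ratios of $N(x,iI)$ and $N(y,iI)$ relative to $N(0,iI)$ have inner product $\exp(x^\top y/i)$. Expanding the exponential,
$$E(R_\ell-R_\ell')^2=\sum_{r\ge3}\frac{\|E\xi^{\otimes r}-EG^{\otimes r}\|^2}{r!\,i^r},$$
since the moments of order at most two agree. For an independent copy $\tilde\xi$,
$$\|E\xi^{\otimes r}\|^2=E(\xi^\top\tilde\xi)^r\le B_\ell^{r-2}p_\ell\le B_\ell^{r-1}.$$
For the normal vector,
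$$\sum_{r\ge3}\frac{\|EG^{\otimes r}\|^2}{r!\,i^r}=(1-i^{-2})^{-p_\ell/2}-1-\frac{p_\ell}{2i^2}\le\frac{Cp_\ell^2}{i^4},$$
using $i\ge B_\ell\ge\max(2,p_\ell)$. Together these give $E(R_\ell-R_\ell')^2\le CB_\ell^2/i^3$.

By Cauchy–Schwarz, step $i$ costs at most $Ci^{-1}\sum_\ell\kappa_\ell B_\ell$. Summing over $i$ completes the proof. ∎
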